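# Joints without Complete Records: A Threshold for Generative Forests with Sparse Graphical Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Forest classifies under any pattern of missing features by marginalising a single joint distribution. The consistency theorem of Correia, Peharz and de Campos for these models assumes complete training records. Such records are exponentially rare when each of many features is missing independently at a constant rate $q$. We ask whether the joint can be learned without them. For data generated by a forest whose leaves are Markov random fields of degree at most $\Delta$, we show that there is a critical missing rate, and that it has order $1/\Delta$.

If $q<1/(2\Delta+1)$, two forests with $s$ leaves whose incomplete records are $\delta$-close in $l_1$ have joints that are $4s\delta^{\theta}$-close. The exponent $\theta>0$ depends only on $(2\Delta+1)q$. The leaves may have different graphs and arbitrary potentials, and the number of features plays no role. For categorical features and fixed $\Delta$ and $q$, maximum likelihood therefore learns the joint from polynomially many incomplete records. If $q\ge 36/\Delta$, there are forests with $2k$ leaves, and polynomially many features and categories, that require $\Omega(k!)$ records. With sum-product leaves, the same lower bound holds at every fixed positive rate. All results concern sample size, not running time.

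## 1 Introduction

Decision Trees (DTs) and Random Forests (RFs) are standard tools for tabular data, and tabular data are often incomplete. Correia, Peharz and de Campos [7] proposed to place a density in every leaf, which turns a forest into a joint distribution over features $X_1,\dots,X_m$ and a class $Y$. Missing features can then be integrated out. They proved $l_1$-consistency for a version of this model, and deduced that its $2^m$ classifiers, one for each set of observed features, are all Bayes consistent.

That argument needs complete training records. In practice, whatever removes values at test time usually removes them from the training set too. If each feature is lost independently with probability $q$, a record is complete with probability $(1-q)^m$. With a thousand features and $q=0.05$, no realistic dataset contains one. A forest can still be fitted, by maximising the likelihood of the values that were recorded. But this controls only the marginals on patterns that actually occur. Does it also control the joint?

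In general it does not, since a parity constraint on all features disappears as soon as one of them is missing. The answer has to depend on the leaves. We study leaves that are sparse graphical models, each with its own graph of degree at most $\Delta$. Examples include mixtures of Markov chains and, when their trees have bounded degree, mixtures of Chow–Liu trees [15] and ensembles of cutset networks [19].

Our main result is that, for two such forests $p$ and $p'$ with $s$ leaves each, and for $q<1/(2\Delta+1)$,

$$
\|p-p'\|_1\;\le\;4s\,\|p-p'\|_{(q)}^{\theta}. \tag{1}
$$

Here $\|p-p'\|_{(q)}$ is the $l_1$ distance between the distributions of their incomplete records, and $\theta>0$ depends only on $(2\Delta+1)q$. We need no separation between leaves, no bound on the strength of interactions and no decay of correlations. The leaves need not even be identifiable. For categorical data generated by such a forest, with $\Delta$ and $q$ fixed, inequality (1) gives polynomial sample complexity. This remains true under unknown sequential missing-at-random mechanisms of rate at most $q$.

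The restriction on $q$ keeps the missing features from forming large connected clusters in the graphs of the leaves. We show that it is necessary up to a constant factor. For $q\ge36/\Delta$, we construct two forests with $2k$ leaves, and polynomially many features and categories, that give opposite labels to almost every complete input. One complete record tells them apart with probability $0.99$, whereas $\Omega(k!)$ incomplete records are needed. Thus the critical missing rate is $\Theta(1/\Delta)$. For leaves that are products of mixtures, the kind of structure produced by LearnSPN [11], the same obstruction arises at every fixed $q>0$.

## 2 Notation and Background

The features $X_1,\dots,X_m$ may be continuous or categorical, unless stated otherwise. The class $Y$ takes finitely many values and is always recorded in the training data. We write $z=(x,y)$ for a complete record and $[m]=\{1,\dots,m\}$. Densities are taken with respect to a fixed product of $\sigma$-finite measures. Logarithms are natural unless a base is given.

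**Generative Forests.** A Generative Decision Tree [7] is a mixture with one component for each leaf of a DT, supported on that leaf's axis-aligned cell. By a *forest* we mean a uniform mixture of such trees, the model called GeF$^+$ in [7]. A forest with $s$ leaves in total has density $\sum_{i=1}^s w_ip_i$, where $w$ is a probability vector. Our upper bounds hold for all mixtures of this form.

**Graphical leaves.** A density has *degree at most $\Delta$* if

$$
p(x,y)=\prod_{C}\psi_C(x_C,y),
$$

where $C$ ranges over the cliques of a graph on $[m]$ with maximum degree at most $\Delta$. The potentials $\psi_C$ are arbitrary non-negative measurable functions. The class does not count towards the degree. Restricting a density to a cell multiplies it by one-variable indicators, so the degree does not increase. We write $\mathcal F(s,\Delta)$ for the set of mixtures of at most $s$ such densities, with possibly different graphs.

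**Incomplete records.** For $H\subseteq[m]$ and an integrable function $F$, let $F^H$ be obtained by integrating out the features in $H$. We write $H\sim q$ if $H$ contains each feature independently with probability $q$. Define

$$
\|F\|_{(q)}=\mathbb E_{H\sim q}\,\|F^H\|_1 .
$$

This quantity is non-increasing in $q$, and $\|F\|_{(0)}=\|F\|_1$.

A *sequential mechanism of rate at most $q$* visits the features one at a time, each exactly once, and fails to record the current feature with probability at most $q$. That probability, and the choice of the next feature, may depend on the class, the earlier steps and the values recorded so far. Mechanisms of this type were studied by Robins and Gill [21]. They are missing at random: the probability $\pi(O\mid x,y)$ of recording exactly the set $O$ depends only on $(x_O,y)$. Independent missingness at rate $q$ is a special case.

## 3 Stability of Generative Forests

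We first show that, at low enough missing rates, incomplete records determine the joint in a quantitatively stable way. All proofs are in the appendices.

**Theorem 1.** *For every $\lambda\in(0,1)$ there is $\theta=\theta(\lambda)>0$ with the following property. If $(2\Delta+1)q\le\lambda$, then for every number of features and all $p,p'\in\mathcal F(s,\Delta)$,*

$$
\|p-p'\|_1\le 4s\,\|p-p'\|_{(q)}^{\theta}.
$$

*If all leaves of both forests share one graph, the condition $(\Delta+1)q\le\lambda$ suffices.*

To see the idea, use one leaf $r$ as an imputation model. Choose a random set $T$ of features, hide each of them with probability $\zeta$, and redraw the hidden values from their conditional distribution under $r$. Applied to $p-p'$, this operation gives a polynomial in $\zeta$. Near $\zeta=1$ the polynomial is small, because the operation can be carried out on incomplete records. At $\zeta=0$ it equals $p-p'$. Smallness passes from one place to the other if we can bound the polynomial on a complex neighbourhood of $[0,1]$, uniformly in $m$.

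The obvious bound is exponential in $m$, and dependence within leaves prevents a feature-by-feature calculation. We instead compare each leaf with $r$ on the connected clusters of $T$ in the union of their two graphs. After taking a square root, a complex value of $\zeta$ amplifies only the Hellinger discrepancy of each cluster, by a factor exponential in the cluster's size. At low density, slightly enlarging $T$ makes every cluster exponentially more likely. The amplified discrepancies are therefore dominated by the terms of an ordinary Hellinger affinity, which is at most one.

## 4 Learning with Missing Values

Given incomplete records $(O_i,x_{i,O_i},y_i)$ for $i=1,\dots,n$, the observed-data log-likelihood of $p$ is $\sum_i\log p(x_{i,O_i},y_i)$. It does not involve the missingness mechanism.

**Theorem 2.** *Suppose every variable takes at most $K\ge2$ values and $(2\Delta+1)q\le\lambda<1$, with $\lambda>0$. Let $p^*\in\mathcal F\subseteq\mathcal F(s,\Delta)$. Draw $n$ independent records from $p^*$, and pass each independently through an unknown sequential mechanism of rate at most $q$. With probability at least $1-\delta$, every $\hat p\in\mathcal F$ whose observed-data log-likelihood is within $1$ of the supremum over $\mathcal F$ satisfies*

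$$
\|\hat p-p^*\|_1\le 4s\left(C\,\frac{smK^{\Delta+2}\big(m\log K+\log(sn)\big)+\log(1/\delta)}{n}\right)^{\theta/2}.
$$

*Here $C$ is an absolute constant and $\theta=\theta(\lambda)$ is as in Theorem 1.*

For fixed $\Delta$ and $\lambda$, error $\varepsilon$ is reached with a number of records polynomial in $s,m,K$ and $1/\varepsilon$. The splits and the graphs may be learned along with the potentials. The guarantee passes to every pattern of observed features, including those absent from the training set.

**Corollary 1.** *On the event of Theorem 2, simultaneously for all $O\subseteq[m]$, the error of the classifier $\arg\max_y\hat p(x_O,y)$ exceeds the Bayes error given $X_O$ by at most the bound in that theorem.*

At higher missing rates, no estimator has such a guarantee.

**Theorem 3.** *Fix $q\in(0,1)$ and let features be missing independently at rate $q$. For every integer $k\ge2$ there are two forests, each consisting of $2k$ single-leaf trees, with the following properties. Both have Bayes error below $0.01$ on complete inputs. Every learner given at most $k!/100$ incomplete labelled records has expected error at least $0.49$ on complete inputs under one of the two. The forests can be chosen in either of the following ways.*

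*(a) If $q\Delta\ge36$, the leaves can have degree at most $\Delta$ and share one graph. There are $O(k^4\log^2k/q)$ categorical features, each with $k^{O(1)}$ values.*

*(b) For any $q$, the features can be binary, with each leaf a product of mixtures of fully factorised distributions. The resulting circuit has size $k^{O(1/q)}$.*

The main step in (a) is a graphical model that keeps a secret. It carries a sign $\sigma$, equal to a sum of local terms, so the probability of $\sigma=1$ can be changed without changing the graph. The sign is the total flow through a grid whose edge flows are stored with random sign changes. Once the missing sites cross the grid in both directions, the remaining sites say almost nothing about $\sigma$. Mixing many copies with suitably chosen biases then turns a polynomially small leak into a factorially small one.

For fixed $\Delta$, call a rate $q\in[0,1)$ *feasible* if some estimator learns every categorical $p^*\in\mathcal F(s,\Delta)$ to $l_1$ error $\varepsilon$, with probability $0.9$, from $\mathrm{poly}(s,m,K,1/\varepsilon)$ records with independent missingness at rate $q$. Lowering a feasible rate keeps it feasible, since the learner can discard values. Let $q_c(\Delta)$ be the supremum of the feasible rates.

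**Corollary 2.** *For every $\Delta\ge1$,*

$$
\frac1{2\Delta+1}\le q_c(\Delta)\le\frac{36}{\Delta}.
$$

## 5 Related Work

Correia et al. [7] prove consistency from complete records, for uniform leaf densities on shrinking cells. They do not assume that the data come from a forest. Nonparametric rates from incomplete training data were recently obtained by Chérief-Abdellatif and Näf [6] and by Zou et al. [24], for more general missing-at-random mechanisms than ours. In [24], passing to the joint costs a factor $c_0^{-1/2}$, where $c_0$ is a lower bound on the probability of a complete record. Under independent missingness this factor is $(1-q)^{-m/2}$. For our model class, Theorem 1 replaces that step with a bound free of $m$.

The closest methodological precedent is population recovery, introduced by Dvir et al. [10]. Its lossy version asks for the probabilities of individual strings, given samples with erasures. Moitra and Saks [16] solved it at every fixed erasure rate, and Polyanskiy, Suresh and Wu [17] found the optimal exponent. De, Saks and Tang [9] treated sparse distributions under bit-flip noise. We take the use of complex-analytic interpolation from this literature. There the components are point masses passed through a known product channel. Here they are unknown distributions with dependent coordinates, which is what creates a critical rate.

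Chen and Moitra [5] prove robust identifiability of mixtures of product distributions from low-order moments, with a loss exponential in the number of components. Anandkumar et al. [3] learn mixtures of tree models from complete records under rank and separator conditions. Goel, Kane and Klivans [12] learn a single Ising model from records with independent failures. Daskalakis and Pan [8] bound the Hellinger distance between two Bayesian networks by local discrepancies. Sample complexity bounds for sum-product networks with complete data appear in [1]. None of these results covers arbitrary mixtures of graphical models with missing values.

Our lower bound uses moment matching for mixtures of coins, a standard device (see, for example, [18]). The idea of hiding a value from randomly leaked intermediate variables comes from private circuits [2, 13]. Part (b) of Theorem 3 is close in spirit to secret sharing with shallow circuits [4]. The grid construction in part (a) is proved directly.

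## 6 Conclusion

Whether a Generative Forest can be learned without complete records depends on how the missing features connect in the graphs of its leaves. For leaves of degree $\Delta$, the worst-case sample complexity changes from polynomial to super-polynomial at a missing rate of order $1/\Delta$. Below $1/(2\Delta+1)$, fitting the recorded values with a correctly specified forest recovers the joint and all of its classifiers.

We have not determined the constant in $q_c(\Delta)$. The hard graphical leaves have cycles, zero potentials and growing alphabets, so it remains open whether tree-structured leaves can be learned at every fixed rate. Theorem 2 also does not provide an efficient way to maximise the likelihood.

## Broader Impact

This work is theoretical. It bears on the practice of validating a generative model by its likelihood on held-out incomplete records. Theorem 1 gives conditions under which a close fit to such records implies a close fit to the joint. Theorem 3 shows that, outside those conditions, a model can fit them almost perfectly and still misclassify nearly every complete input.

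## Appendix A: Theoretical Results

### A.1 Proof of Theorem 1

We may assume that each base measure is a probability measure, because passing to an equivalent measure only introduces one-variable potentials. We may also assume that all potentials are bounded above and away from zero. To see this, replace each $\psi_C$ by $\min\{\max\{\psi_C,\epsilon\},R\}$ and normalise. Letting $\epsilon\to0$ and then $R\to\infty$ recovers each leaf in $l_1$, by dominated and monotone convergence. Both sides of (1) are continuous in $l_1$.

Let $D=2\Delta$, or $D=\Delta$ if the graph is shared. Then the union of the graphs of any two leaves has degree at most $D$, and $(D+1)q\le\lambda$. Set

$$
\mu=\frac{1+\lambda}2,\qquad \alpha=\frac{\mu}{D+1},\qquad \kappa=\frac{e^{\mu-1}}{\mu}>1 .
$$

Fix two leaf densities $f$ and $r$, and let $G$ be the union of their graphs. The *clusters* of $S\subseteq[m]$ are the connected components of the subgraph induced on $S$. We denote their collection by $\mathrm{cl}(S)$, and the set of neighbours of $S$ outside $S$ by $\partial S$.

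For a connected set $C$, let $f_C$ and $r_C$ be the conditional densities of $x_C$ given all other variables. They depend on those variables only through $(x_{\partial C},y)$. Define the following functions of $(x_{\partial C},y)$, both with values in $[0,1]$:

$$
b_C=\int\sqrt{f_Cr_C}\,dx_C,\qquad h_C=1-b_C .
$$

No clique meets two clusters of a set $T$. Hence, under both $f$ and $r$, the clusters of $T$ are conditionally independent given the variables outside $T$.

**Lemma 1.** *We have*

$$
\mathbb E_{T\sim\alpha}\int\sqrt{f^Tr^T}\prod_{C\in\mathrm{cl}(T)}\big(b_C+\kappa^{|C|}h_C\big)\le1 .
$$

*Proof.* For $S\subseteq[m]$ put

$$
\tau(S)=\int\sqrt{f^Sr^S}\prod_{C\in\mathrm{cl}(S)}h_C\ \ge0 .
$$

Write $S\sqsubseteq T$ if $S$ is a union of clusters of $T$. In that case

$$
f^S=f^T\prod_{C\in\mathrm{cl}(T)\setminus\mathrm{cl}(S)}f_C,
$$

and likewise for $r$. The functions $h_C$ with $C\in\mathrm{cl}(T)$ depend only on variables outside $T$. Expanding the product therefore gives, for every $c>0$,

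$$
\int\sqrt{f^Tr^T}\prod_{C\in\mathrm{cl}(T)}\big(b_C+c^{|C|}h_C\big)=\sum_{S\sqsubseteq T}c^{|S|}\tau(S). \tag{2}
$$

For $T\sim a$, the probability that $S\sqsubseteq T$ is $a^{|S|}(1-a)^{|\partial S|}$. When $c=1$, the left side of (2) is $\int\sqrt{f^Tr^T}\le1$. Averaging this case over $T\sim\alp_*$, where $\alpha_*=1/(D+1)$, yields

$$
\sum_S\alpha_*^{|S|}(1-\alpha_*)^{|\partial S|}\,\tau(S)\le1. \tag{3}
$$

By (2), the quantity in the lemma equals $\sum_S(\kappa\alpha)^{|S|}(1-\alpha)^{|\partial S|}\tau(S)$. We compare this with (3) term by term. First, $\kappa\alpha=e^{\mu-1}\alpha_*$. Second, $|\partial S|\le D|S|$, so for $D\ge1$,

$$
\left(\frac{1-\alpha}{1-\alpha_*}\right)^{|\partial S|}\le\left(1+\frac{1-\mu}{D}\right)^{D|S|}\le e^{(1-\mu)|S|}.
$$

For $D=0$ the boundary is empty. In both cases each term is at most the corresponding term of (3). ∎

The next lemma controls complex weights within one cluster.

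**Lemma 2.** *Let $\ell_i$ be finitely many non-negative random variables with $\mathbb E\ell_i=1$ and $\mathbb E\sqrt{\ell_i}\ge1-h$. Let $a_i\in\mathbb C$ satisfy $\sum_ia_i=1$, and put $A=\sum_i|a_i|$. Then*

$$
\mathbb E\Big|\sum_ia_i\ell_i\Big|^{1/2}\le1-h+A^8h .
$$

*Proof.* Put $d_i=\sqrt{\ell_i}-1$, so that $\mathbb Ed_i^2\le2h$. With $\Lambda=\sum_ia_i\ell_i$ and $\bar d=\sum_ia_id_i$,

$$
\Lambda=(1+\bar d)^2+\tfrac12\sum_{i,j}a_ia_j(d_i-d_j)^2 .
$$

The function $\Phi(\xi)=|\xi|-\operatorname{Re}\xi$ is non-negative, subadditive and positively homogeneous. It also satisfies $\Phi(\xi^2)=2(\operatorname{Im}\xi)^2$. Thus

$$
\Phi(\Lambda)\le2(\operatorname{Im}\bar d)^2+\tfrac12\sum_{i,j}\Phi(a_ia_j)(d_i-d_j)^2 .
$$

The triangle inequality for $\sum_j(\operatorname{Re}a_j+\mathrm i|\operatorname{Im}a_j|)$ gives $(\sum_j|\operatorname{Im}a_j|)^2\le A^2-1$. Hence $\mathbb E(\operatorname{Im}\bar d)^2\le2h(A^2-1)$. Moreover, $\mathbb E(d_i-d_j)^2\le8h$ and $\sum_{i,j}\Phi(a_ia_j)=A^2-1$. Together these give $\mathbb E\Phi(\Lambda)\le8h(A^2-1)$. Since $\mathbb E\Lambda=1$,

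$$
\mathbb E|\Lambda|^{1/2}\le\frac{1+\mathbb E|\Lambda|}2\le1+4h(A^2-1)\le1+h(A^8-1). \qquad ∎
$$

For an integrable function $F$, define a random polynomial by

$$
Z_F(\zeta)=\sum_{H\subseteq T}\zeta^{|H|}(1-\zeta)^{|T\setminus H|}\,\frac{F^H(z)}{r^H(z)},
$$

where $T\sim\alpha$ and $z\sim r$ are independent. It is linear in $F$. Let

$$
\mathcal E=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|\le\kappa^{1/8}\}.
$$

This filled ellipse contains $[0,1]$ in its interior.

**Proposition 1.** *For any two leaves $f,r$ and every $\zeta\in\mathcal E$, we have $\mathbb E|Z_f(\zeta)|^{1/2}\le1$.*

*Proof.* Conditional independence of the clusters gives

$$
Z_f(\zeta)=\frac{f^T}{r^T}\prod_{C\in\mathrm{cl}(T)}\Lambda_C,
\qquad
\Lambda_C=\sum_{H\subseteq C}\zeta^{|H|}(1-\zeta)^{|C\setminus H|}\,\frac{f_C^H}{r_C^H}.
$$

Condition on $T$ and on the variables outside $T$. The $\Lambda_C$ are then independent. Each ratio $f_C^H/r_C^H$ has mean one. Its square root has mean at least $b_C$, because marginalisation cannot decrease Hellinger affinity. The coefficients in $\Lambda_C$ sum to one, and their absolute values sum to

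$$
(|\zeta|+|1-\zeta|)^{|C|}\le\kappa^{|C|/8}.
$$

By Lemma 2, the conditional mean of $|\Lambda_C|^{1/2}$ is at most $b_C+\kappa^{|C|}h_C$. Integrate the remaining variables against $r^T$ and apply Lemma 1. ∎

We use two standard facts about subharmonic functions [20].

1. For continuous $u\ge0$, the function $\log u$ is subharmonic if and only if $u(\zeta)|e^{c\zeta}|$ is subharmonic for every $c\in\mathbb C$. In particular, this property is preserved by averaging.
2. The two-constants theorem applies as follows. Let $I=[\lambda/\mu,1]$. Let $\omega\in(0,1)$ be the value at $0$ of the harmonic function on $\operatorname{int}\mathcal E\setminus I$ with boundary values $1$ on $I$ and $0$ on $\partial\mathcal E$. If $u$ is continuous, $\log u$ is subharmonic, $u\le M$ on $\mathcal E$ and $u\le\epsilon$ on $I$, then $u(0)\le M^{1-\omega}\epsilon^{\omega}$.

The number $\omega$ depends only on $\lambda$.

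*Proof of Theorem 1.* Write $F=p-p'=\sum_ic_if_i$, where the $f_i$ are the leaves of both forests. By Cauchy–Schwarz,

$$
\sum_i\sqrt{|c_i|}\le M:=2\sqrt s .
$$

Take $r=f_j$ for some $j$, and put $u(\zeta)=\mathbb E|Z_F(\zeta)|^{1/2}$. The polynomial $Z_F$ has bounded coefficients, so $u$ is continuous and $\log u$ is subharmonic. Proposition 1 and subadditivity of the square root give $u\le M$ on $\mathcal E$.

For $\zeta\in I$, the coefficients in $Z_F$ are probabilities. Drawing $T$ and then $H$ from them gives $H\sim\alpha\zeta$, where $\alpha\zeta\ge\lambda/(D+1)\ge q$. By Jensen's inequality and the triangle inequality,

$$
u(\zeta)^2\le\mathbb E|Z_F(\zeta)|\le\|F\|_{(\alpha\zeta)}\le\|F\|_{(q)} .
$$

Since $Z_F(0)=F/r$, the two-constants theorem yields

$$
\int\sqrt{|F|f_j}=u(0)\le M^{1-\omega}\|F\|_{(q)}^{\omega/2}
$$

for every $j$. Finally, $\sqrt{|F|}\le\sum_j\sqrt{|c_j|f_j}$, so

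$$
\|F\|_1\le\sum_j\sqrt{|c_j|}\int\sqrt{|F|f_j}\le4s\,\|F\|_{(q)}^{\omega/2}.
$$

Take $\theta=\omega/2$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Here all densities are probability mass functions. We use the usual bracketing argument for maximum likelihood [23]. The following lemma avoids any bound on the potentials.

**Lemma 3.** *For $0<\eta\le1/10$ there is a finite set $\mathcal U$ of non-negative functions, with*

$$
\log|\mathcal U|=O\big(smK^{\Delta+2}(m\log K+\log(s/\eta))\big),
$$

*such that every $p\in\mathcal F(s,\Delta)$ satisfies $p\le U$ and $\sum_zU(z)\le1+8\eta$ for some $U\in\mathcal U$.*

*Proof.* There are at most $V=K^{m+1}$ possible records. Consider one leaf $f$. Replacing zero potentials by sufficiently small positive numbers gives a function $\tilde f\ge f$ with $\sum_z\tilde f(z)\le1+\eta$.

Every clique lies in the closed neighbourhood of some feature. Hence $\log\tilde f(z)=\xi\cdot\phi(z)$ for some $\xi\in\mathbb R^d$, where $d\le mK^{\Delta+2}$ and $\phi$ is a vector of indicators determined by the graph.

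Let $\beta(z)$ be the least multiple of $\eta$ that is at least $\max\{\log\tilde f(z),\log(\eta/V)\}$. Consider the polyhedron of vectors $\xi'$ satisfying

$$
\xi'\cdot\phi(z)\le\beta(z)\ \text{ for all }z,
\qquad
\xi'\cdot\phi(z)\ge\beta(z)-\eta\ \text{ if }\tilde f(z)\ge\eta/V .
$$

It contains $\xi$. A non-empty polyhedron in $\mathbb R^d$ contains an affine subspace defined by making at most $d$ of its inequalities tight, namely a minimal face [22]. Choose $\xi'$ in that subspace by a fixed rule depending only on those equations. Set

$$
U_f=e^{\eta+\xi'\cdot\phi}+\eta/V .
$$

Then $U_f\ge f$, and

$$
\sum_zU_f(z)\le e^{2\eta}(1+2\eta)+\eta\le1+6\eta .
$$

The function $U_f$ is determined by the graph and at most $d$ equations. There are at most $(m+1)^{m\Delta}$ graphs, and $O(V\eta^{-1}\log(V/\eta))$ choices for each equation.

For a mixture, bound every leaf in this way and round the weights up to multiples of $\eta/s$. The total mass is at most $(1+\eta)(1+6\eta)\le1+8\eta$. Counting the choices proves the claim. ∎

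*Proof of Theorem 2.* Write

$$
P_p(O,x_O,y)=\pi(O\mid x_O,y)\,p(x_O,y)
$$

for the distribution of an incomplete record. Define $P_U$ in the same way for any non-negative $U$. This map is linear and preserves total mass. Let $h(p)=1-\sum\sqrt{P_pP_{p^*}}$.

Apply Lemma 3 with $\eta=1/(10n^2)$. Suppose $U\in\mathcal U$ is the bound assigned to some $p$ with $h(p)\ge t$. By Cauchy–Schwarz,

$$
\mathbb E\sqrt{\frac{U(X_O,Y)}{p^*(X_O,Y)}}=\sum\sqrt{P_UP_{p^*}}\le1-t+\sqrt{8\eta}\le1-t+\frac1n .
$$

If any such $p$ has log-likelihood at least that of $p^*$ minus one, then the product of the $n$ observed square-root ratios is at least $e^{-1/2}$. Markov's inequality and a union bound show that this happens for some $U$ with probability at most $|\mathcal U|e^{3/2-nt}$. Thus, with probability at least $1-\delta$,

$$
\|P_{\hat p}-P_{p^*}\|_1^2\le8h(\hat p)\le\frac{8\big(\log|\mathcal U|+\log(1/\delta)+2\big)}{n}. \tag{4}
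$$

It remains to compare the mechanism with independent missingness. Construct a set $H$ while the mechanism runs. When the current feature has probability $a\le q$ of being missed, put it in $H$ if it is missed. Otherwise put it in $H$ with probability $(q-a)/(1-a)$.

Given the complete record and all previous steps, the feature enters $H$ with probability exactly $q$. Consequently $H\sim q$, independently of the complete record. The set $H$ contains every missing feature, and the conditional probability of $(O,H)$ given $(x,y)$ depends only on $(x_O,y)$.

Therefore $(H,x_{[m]\setminus H},y)$ can be generated from the incomplete record by a random transformation that does not depend on $p$. Such transformations contract $l_1$, so

$$
\|\hat p-p^*\|_{(q)}\le\|P_{\hat p}-P_{p^*}\|_1 .
$$

Combine this with (4), Lemma 3 and Theorem 1. ∎

*Proof of Corollary 1.* At a given $x_O$, let $y^*$ and $\hat y$ maximise $p^*(x_O,\cdot)$ and $\hat p(x_O,\cdot)$ respectively. Then

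$$
p^*(x_O,y^*)-p^*(x_O,\hat y)\le\sum_y|p^*(x_O,y)-\hat p(x_O,y)| .
$$

Summing over $x_O$ bounds the excess error by $\|\hat p-p^*\|_1$. ∎

## Appendix B: Lower Bounds

A *block* is a pair of distributions $Q_+,Q_-$ with disjoint supports on the same categorical features. A complete observation of a block determines its sign $\sigma\in\{+1,-1\}$. Put $Q_\beta=\beta Q_++(1-\beta)Q_-$. The *leak* of the block is $\|Q_+-Q_-\|_{(q)}$.

### B.1 A graphical model with a small leak

**Lemma 4.** *Suppose $q\Delta\ge36$. For every integer $N\ge2$ there is a block with leak at most $1/N$ such that all $Q_\beta$, $0<\beta<1$, factorise over one graph of degree at most $\Delta$. It has $O(\log^2N/q)$ features, each with $N^{O(1)}$ values.*

*Proof.* Let

$$
B=4N,\qquad w=\lceil2\log_2(4N)\rceil,\qquad L=2wB+1 .
$$

**The grid.** Take a $w\times w$ grid with edges directed rightwards and upwards. Add an input edge entering the bottom-left site, and an output edge leaving each site of the right column.

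A *flow of sign $\sigma$* assigns a value $\varphi_e\in\mathbb Z_L$ to each edge, subject to three conditions:

- inflow equals outflow at every site;
- the input equals $\sigma$;
- every output lies in $\{-B,\dots,B\}$.

The outputs sum to $\sigma$ modulo $L$. Since $L>wB+1$, they also sum to $\sigma$ as integers.

A *signing* assigns $g_e\in\{\pm1\}$ to each edge, with $g_e=1$ on the outputs. At a site $v$, store

$$
W_v=\big((g_e\varphi_e)_{e\ni v},\ (g_eg_{e'})_{e,e'\ni v}\big).
$$

This variable takes at most $J=8L^4$ values. By connectivity, the whole array $W$ determines $g$, and hence $\varphi$.

Let $R_\sigma$ be the law of $W$ for a uniformly random flow of sign $\sigma$ and an independent uniform signing. Negating flows shows that $R_+$ and $R_-$ are uniform on disjoint sets of equal size.

**The model is graphical.** The union of these two sets is described by the following constraints.

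1. Adjacent sites store the same value for their common edge.
2. At each site, flow is conserved, any input is $\pm1$, and any output is in $\{-B,\dots,B\}$. This can be checked from $W_v$, which gives the incident flows up to a common sign.
3. Around each unit square, the four relative signs stored at its corners multiply to $1$.
4. For adjacent sites in the right column, the two relative signs between their common edge and their outputs multiply to $1$.

These constraints are clearly necessary. For sufficiency, represent the relative signs at each site by numbers $r_{v,e}\in\{\pm1\}$, defined up to a common sign. Give an internal edge $e=uv$ the sign $r_{u,e}r_{v,e}$. By constraint 3, these signs multiply to $1$ around every unit square, and hence around every cycle. We can therefore flip the representatives at some sites so that they agree on every internal edge.

This defines $g$ up to a global sign. Constraint 4 makes $g$ constant on the outputs, so we can normalise it to be $1$ there. Constraints 1 and 2 then give a flow of sign $+1$ or $-1$.

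Every constraint involves a clique of the grid with diagonals added, a graph of degree at most eight. The mass function of $\beta R_++(1-\beta)R_-$ is proportional to the indicator of the constraints multiplied by

$$
\left(\frac\beta{1-\beta}\right)^{\sigma/2}=\prod_{e\text{ output}}\left(\frac\beta{1-\beta}\right)^{\varphi_e/2}.
$$

Each factor on the right depends on one site. The mixture therefore factorises over the same graph.

**Crossings hide the sign.** Suppose the unobserved sites contain a left-to-right path and a top-to-bottom path, both using grid edges. The paths meet, so their union $\Gamma$ is connected. Fix a spanning tree of $\Gamma$ and an output edge $e^*$ leaving $\Gamma$.

Let $A$ be the component of the input site after $\Gamma$ is deleted, with $A=\emptyset$ if that site lies in $\Gamma$. The top-to-bottom path ensures that $A$ contains no site of the right column.

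Given a flow of sign $+1$ and a signing, make the following changes.

1. Negate both $\varphi_e$ and $g_e$ on the input edge and on every other edge incident to $A$.
2. Subtract $2$ from $\varphi_{e^*}$.
3. Restore conservation by changing the flow on the spanning tree of $\Gamma$.

After the first two steps, flow is conserved outside $\Gamma$. Both the input and the total output equal $-1$, so the imbalances on $\Gamma$ sum to zero. The third step is therefore possible in exactly one way.

The result has sign $-1$, provided that the original $\varphi_{e^*}$ is at least $-B+2$. The map is injective, because a flow is determined by its values off the tree. It also leaves $W_v$ unchanged for every $v\notin\Gamma$.

Under $R_+$, the outputs are uniform on the vectors in $\{-B,\dots,B\}^w$ with sum $1$, since each such vector extends to the same number of flows. The number of ways in which $w-1$ of these values can sum to $t$ is symmetric and unimodal in $t$. Thus $-B$ and $-B+1$ are the two least likely values of $\varphi_{e^*}$. Their total probability is at most $2/(2B+1)\le1/B$.

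The map consequently couples $R_+$ and $R_-$ so that the observed sites agree with probability at least $1-1/B$.

**Crossings are likely.** Suppose each site is observed independently with probability at most $1/16$. By planar duality [14], if an unobserved crossing is absent, the observed sites cross the grid in the other direction, with diagonal steps allowed. Such a crossing begins with $w$ distinct observed sites. The probability that either required crossing is absent is therefore at most

$$
2w\,8^{w-1}16^{-w}\le w2^{-w}\le2^{-w/2}\le\frac1{4N}.
$$

The $l_1$ distance between the two laws of the observations is at most $2\big(1/B+1/(4N)\big)=1/N$.

**From sites to features.** Identify the states of each site with elements of $\mathbb Z_J$. Replace $W_v$ by $t=\lceil3/q\rceil$ features in $\mathbb Z_J$, chosen uniformly subject to having sum $W_v$, independently across sites. Let $Q_\pm$ be the resulting laws.

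Join two features if their sites are equal or adjacent, including diagonally. Every $Q_\beta$ factorises over this graph, whose degree is at most

$$
9t-1\le36/q\le\Delta .
$$

Unless all $t$ features of a site are recorded, those that are recorded are uniform and independent of $W$. All are recorded with probability $(1-q)^t\le e^{-3}<1/16$. An incomplete record can thus be generated from the site observations considered above, without knowing $\sigma$. The leak is at most $1/N$, and the stated size bounds follow from the choices of $w$, $t$ and $J$. ∎

### B.2 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Set $N=48k^4$ and take a block with leak at most $1/N$. For part (a), use Lemma 4.

For part (b), let $Q_\sigma$ be uniform on the strings in $\{\pm1\}^w$ with product $\sigma$, where $w=\lceil\log(2N)/q\rceil$. Every proper subset of these features is uniform, so the leak is $2(1-q)^w\le1/N$. Each $Q_\beta$ is a mixture of $2^w=k^{O(1/q)}$ point masses, which are fully factorised.

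In either case, define

$$
\beta_j=\frac12+\frac14\cos\frac{\pi j}{k},\qquad j=0,\dots,2k-1 .
$$

For $b\in\{0,1\}$, let

$$
p_b(x,y)=\frac1{2k}\sum_{j=0}^{2k-1}Q_{\beta_j}^{\otimes N}(x)\,\mathbb 1(y\equiv j+b \bmod 2).
$$

These forests have the required form and size.

A complete input reveals the signs of all $N$ blocks. Biases $\beta_j$ with indices of different parity differ by at least

$$
\tfrac14\big(1-\cos(\pi/k)\big)\ge\frac1{2k^2}.
$$

Choose the bias closest to the fraction of positive signs. By Hoeffding's inequality, its index has the wrong parity with probability at most $2e^{-N/(8k^4)}=2e^{-6}<0.01$. This bounds both Bayes errors.

Next we compare the incomplete records. For $0\le t<k$, the number $\beta_j^t$ is a trigonometric polynomial of degree less than $k$, evaluated at $\pi j/k$. Orthogonality of the $2k$-th roots of unity gives

$$
\sum_{j=0}^{2k-1}(-1)^j\beta_j^t=0. \tag{5}
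$$

Let $\gamma_\pm$ be the laws of an incomplete block under $Q_\pm$. Expand $\big(\gamma_-+\beta_j(\gamma_+-\gamma_-)\big)^{\otimes N}$ in powers of $\beta_j$. By (5), all terms of degree below $k$ cancel in the alternating sum over $j$. Summing over the two labels gives

$$
\|p_0-p_1\|_{(q)}\le2\sum_{t\ge k}\binom Nt\|\gamma_+-\gamma_-\|_1^t\le2\sum_{t\ge k}\frac1{t!}\le\frac4{k!}.
$$

The total variation distance between training sets of size $n$ is therefore at most $2n/k!$.

The two forests differ only by exchanging the labels, so the errors of any fixed classifier under $p_0$ and $p_1$ sum to one. The expected errors of any learner consequently sum to at least $1-2n/k!$. For $n\le k!/100$, one of them is at least $0.49$. ∎

*Proof of Corollary 2.* Theorem 2 shows that every $q<1/(2\Delta+1)$ is feasible. Suppose that some $q\in[36/\Delta,1)$ were feasible, and take $\varepsilon=0.1$. On the forests of Theorem 3(a), the resulting estimator would use $k^{O(1)}$ records. By the proof of Corollary 1, its classifier would have expected error at most $0.01+0.1+0.1<0.49$. This contradicts Theorem 3 for large $k$. ∎
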